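\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bTheta}{\mathbf{\Theta}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\nnz}{nnz}

\title{A Short Proof of the Sparse Wavelet Approximation Theorem\\ for Spatially Varying Blurring Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatially varying blurs are integral operators whose matrices are often too large to be applied directly. A theorem of Escande and Weiss concerns kernels on $[0,1]^d\times[0,1]^d$ with bounded derivatives up to order $M\geq 1$, expanded in compactly supported orthonormal wavelets with $M$ vanishing moments. It states that an explicit thresholding of the $N\times N$ wavelet matrix achieves spectral error $\epsilon$ with $\mathcal{O}(N\epsilon^{-d/M})$ entries.

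We give a short, self-contained proof. Instead of estimating row and column sums, we add up the squares of the discarded entries. The size of each block of the matrix then cancels the normalization of the wavelets, and only geometric series remain. The argument covers all $M,d\geq 1$ and all positive thresholds, and it bounds the error in the Frobenius norm as well as the spectral norm.
\end{abstract}

\section{Introduction}

A blur that changes across the field of view is not a convolution, so the Fourier transform does not diagonalize it. For an image with $N$ pixels, a direct matrix-vector product may cost $N^2$ operations. One remedy is to write the operator in a wavelet basis and drop the small entries.

Escande and Weiss \cite{EW} analyzed this method for smooth kernels in dimension $d$. Their main result, \cite[Theorem 2]{EW}, bounds both the number of entries kept by a thresholding rule and the resulting error. The purpose of this paper is to prove it more simply.

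\subsection*{Existing approaches}

\paragraph{Wavelet compression of operators}
Vanishing moments make wavelet matrix entries small wherever the kernel is smooth. This principle is due to Beylkin, Coifman and Rokhlin \cite{BCR} and to Meyer, see \cite{MC}. The usual passage from entrywise bounds to an operator norm goes through Schur's lemma, see \cite{MC} and \cite[Section 4.6]{Cohen}.

\paragraph{The original proof}
The only earlier proof of the theorem that we know is in \cite[Appendix B]{EW}. The later paper \cite{EWdeblur} quotes the result. That proof begins with a lemma counting pairs of neighbouring wavelets, and obtains the sparsity bound from three double sums. For the error it applies Schur's inequality, uses the counting lemma again, and splits each row sum into two parts of three terms each.

In the arXiv version, two cases need further argument. First, the row sums run only over pairs of fine scales, whereas the rule can also discard coarse entries whose wavelets are far apart. Second, the series $\sum_{k\geq j}2^{-k(M-d/2)}$ is estimated by its first term, which requires $M>d/2$. This excludes, for instance, $M=1$ in dimension two.

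\paragraph{Hilbert--Schmidt estimates}
Using the Hilbert--Schmidt norm in place of the operator norm is a classical device, see \cite{BS}. Escande and Weiss use this norm for a different approximation scheme in \cite{EWpc}. Closest to our argument are the Frobenius norm estimates for samplet compression, see \cite{HM} and \cite[Theorem 3.7]{HMSS}. They concern asymptotically smooth kernels and a cut-off by relative distance, and do not give the present theorem.

\subsection{Contributions of the paper}

Our contribution is the observation that the Frobenius norm already gives the full rate of \cite{EW}. The error bound then takes one displayed computation, with no Schur test and no count of neighbouring wavelets. Neither of the two cases above needs separate treatment.

The hypotheses on the kernel and the thresholding rule are those of \cite{EW}: the kernel has bounded derivatives up to order $M\geq1$, and the wavelets are compactly supported with $M$ vanishing moments. The conclusion is slightly stronger, since it holds in the Frobenius norm and needs no relation between the threshold and $N$.

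The entrywise estimate that we start from is not new. It is \cite[Lemma 1]{EW}, and we include its short standard proof so that nothing is assumed from that paper.

\subsection{Outline of the paper}

Sections \ref{sec:notation} and \ref{sec:model} describe the wavelets and the operators. Section \ref{sec:sparse} states the entrywise estimate and the theorem. Appendices \ref{app:decay} and \ref{app:thm} contain the whole proof. Appendix \ref{app:kappa} justifies a side remark about constants and is not needed for the theorem.

\section{Notation}\label{sec:notation}

Fix integers $d,M\geq1$ and let $\Omega=[0,1]^d$. Distances between sets are measured with $\norm{\cdot}_\infty$. For a matrix $\mathbf A$, we write $\nnz(\mathbf A)$ for the number of nonzero entries, $\norm{\mathbf A}_{2\to2}$ for the spectral norm, and $\norm{\mathbf A}_F=(\sum|a_{\lambda,\mu}|^2)^{1/2}$ for the Frobenius norm. The Cauchy--Schwarz inequality gives $\norm{\mathbf A}_{2\to2}\leq\norm{\mathbf A}_F$.

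Wavelets are indexed by triples $\lambda=(j,m,e)$, with scale $j\geq0$, position $m\in\{0,\dots,2^j-1\}^d$ and type $e\in\{0,1\}^d$. The type $e=0$ is allowed only for $j=0$. Thus at most $2^{(j+1)d}$ indices have scale $j$, and exactly $2^{Jd}$ have scale less than $J$, for $J\geq1$.

We use an orthonormal family $(\psi_\lambda)$ in $L^2(\Omega)$ that has the following two properties, for some constants $c\geq1$ and $j_0\geq0$.
\begin{description}
\item[(W1) Compact support.] The function $\psi_\lambda$ vanishes outside a box $I_\lambda\subset\Omega$ contained in $2^{-j}(m+[-c/2,c/2]^d)$.
\item[(W2) Vanishing moments.] If $j\geq j_0$, then $\psi_\lambda$ is orthogonal to all polynomials of degree less than $M$.
\end{description}
By (W1) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:L1}
\norm{\psi_\lambda}_{L^1}\leq (c\,2^{-j})^{d/2}.
\end{equation}

In \cite{EW} the boundary of $\Omega$ is ignored by convention. There $I_\lambda$ is the support of $\psi_\lambda$, and (W1) and (W2) hold with $c=c(M)$ and $j_0=1$. The two properties also hold, with no such convention, for the separable bases built from the interval wavelets of \cite{CDV}. In that case one labels the $2^{j_0d}$ coarsest scaling functions by the indices of scale less than $j_0$, and takes $I_\lambda=\Omega$ for them.

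\section{Blurring operators and their regularity}\label{sec:model}

We consider operators on $L^2(\Omega)$ of the form
\[
Hu(x)=\int_\Omega K(x,y)u(y)\,dy ,
\]
in the class introduced in \cite[Definition 1]{EW}.

\begin{definition}[Blurring operators]\label{def:blur}
Let $f:[0,1]\to\R_+$ be bounded and non-increasing. We write $H\in\mathcal A(M,f)$ when $K\in W^{M,\infty}(\Omega\times\Omega)$ and, almost everywhere,
\[
|\partial_x^\alpha K(x,y)|\leq f(\norm{x-y}_\infty)
\quad\text{and}\quad
|\partial_y^\alpha K(x,y)|\leq f(\norm{x-y}_\infty)
\qquad\text{for all }|\alpha|\leq M .
\]
\end{definition}

Set $c_f=f(0)$. We assume $c_f>0$, since otherwise $H=0$. Let $\kappa\in(0,1]$ be such that $f(r)=0$ for $r>\kappa$. The value $\kappa=1$ is always admissible.

Throughout, $a\lesssim b$ means $a\leq Cb$ with $C$ depending only on $d$, $M$, $c$, $j_0$ and $c_f$. In particular, such constants do not depend on $N$, $\eta$, $\epsilon$ or $\kappa$.

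\section{Sparse approximation in the wavelet domain}\label{sec:sparse}

\subsection{Discretization and thresholding}

For $\lambda=(j,m,e)$ and $\mu=(k,n,e')$, put
\[
\theta_{\lambda,\mu}=\langle H\psi_\lambda,\psi_\mu\rangle,
\qquad
f_{\lambda,\mu}=f\big(\dist(I_\lambda,I_\mu)\big).
\]
Fix $J\geq1$ and $N=2^{Jd}$. Let $\bTheta$ be the $N\times N$ matrix of the $\theta_{\lambda,\mu}$ with $j,k<J$. The discretized operator is $\bH=\bPsi\bTheta\bPsi^*$, where the discrete wavelet transform $\bPsi$ is an orthogonal matrix.

Given $\eta>0$, the matrix $\bTheta_\eta$ is obtained from $\bTheta$ by discarding, that is, setting to zero, every entry for which
\begin{equation}\label{eq:rule}
2^{-\min(j,k)(M+d)}f_{\lambda,\mu}\leq\eta .
\end{equation}
The approximate operator is $\widetilde\bH_\eta=\bPsi\bTheta_\eta\bPsi^*$.

\subsection{Theoretical guarantees}

\begin{lemma}[Size of the entries]\label{lem:decay}
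Let $H\in\mathcal A(M,f)$ and assume (W1) and (W2). For all $\lambda$ and $\mu$, of scales $j$ and $k$,
\[
|\theta_{\lambda,\mu}|\lesssim 2^{-(j+k)d/2}\,2^{-M\max(j,k)}\,f_{\lambda,\mu}.
\]
\end{lemma}
\begin{proof}
This is done in Appendix \ref{app:decay}.
\end{proof}

In \cite{EW} the same power of two is written $2^{-(M+d/2)|j-k|}2^{-\min(j,k)(M+d)}$, a form suited to Schur's lemma. The form above shows why squares are easier to sum. The block of scales $(j,k)$ has about $2^{(j+k)d}$ entries, and this number cancels the square of the first factor.

\begin{theorem}\label{thm:main}
Let $H\in\mathcal A(M,f)$ with $M\geq1$ and $f$ supported in $[0,\kappa]$, and assume (W1) and (W2). The following hold for every $N=2^{Jd}$ and every $\eta>0$.
\begin{enumerate}
\item[i)] The number of entries kept satisfies
\begin{equation}\label{eq:count}
\nnz(\bTheta_\eta)\lesssim N\min\Big(\eta^{-\frac d{M+d}},\ \log_2N+\kappa^d\eta^{-\frac d{M+d}}\Big).
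\end{equation}
In particular $\nnz(\bTheta_\eta)\leq C'N\kappa^d\eta^{-\frac d{M+d}}$, with $C'$ independent of $N$ and $\eta$.
\item[ii)] The error satisfies
\[
\norm{\bH-\widetilde\bH_\eta}_{2\to2}\leq\norm{\bH-\widetilde\bH_\eta}_F\lesssim\eta^{\frac M{M+d}} .
\]
\item[iii)] For every $\epsilon>0$ there is a threshold $\eta$ such that $\norm{\bH-\widetilde\bH_\eta}_{2\to2}\leq\epsilon$ and
\[
\nnz(\bTheta_\eta)\leq C''N\kappa^d\epsilon^{-\frac dM},
\]
with $C''$ independent of $N$ and $\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
This is done in Appendix \ref{app:thm}.
\end{proof}

\begin{remark}[Comparison with the original statement]
Theorem \ref{thm:main} contains \cite[Theorem 2]{EW}, which assumes in addition that $\eta\leq(\log_2N)^{-(M+d)/d}$. There, rule \eqref{eq:rule} is stated only for $e,e'\neq0$. Keeping the row and the column of the scaling function cannot increase the Frobenius error, and it adds at most $2N$ entries. These are absorbed by the bounds in i) and iii), because the additional assumption implies $\eta\leq1$.
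\end{remark}

\begin{remark}[Dependence on $\kappa$]\label{rem:kappa}
As in \cite{EW}, the constants $C'$ and $C''$ are not asserted in the theorem to be independent of $\kappa$. By \eqref{eq:count}, $C'$ can be chosen independent of $\kappa$ in the range $\kappa^d\eta^{-d/(M+d)}\geq\log_2N$. Appendix \ref{app:kappa} shows that this is impossible without some restriction, whereas $C''$ can always be chosen independent of $\kappa$.
\end{remark}

\section{Conclusion}

\subsection{Brief summary}

For operators in $\mathcal A(M,f)$, the compression theorem of \cite{EW} follows from Taylor's formula, one count of lattice points and the sum of the squares of the discarded entries.

\subsection{Outlook}

The argument uses the smoothness of the kernel across the diagonal. It does not extend to Calder\'on--Zygmund operators, which are in general not Hilbert--Schmidt, and for which Schur's lemma remains the natural tool. Also, the computation in \cite[Appendix B]{EW} displays a factor $\kappa^d$ in the spectral error for small $\eta$. That factor is not part of the statement of the theorem, and we have not tracked it.

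\appendix

\section{Proof of Lemma \ref{lem:decay}}\label{app:decay}

Definition \ref{def:blur} is symmetric in $x$ and $y$, so we may assume $j\leq k$. For almost every $y\in I_\lambda$, the function $g=K(\cdot,y)$ belongs to $W^{M,\infty}$. Since $f$ is non-increasing, $g$ and its derivatives up to order $M$ are bounded by $f_{\lambda,\mu}$ on $I_\mu$.

If $k\geq j_0$, let $p$ be the Taylor polynomial of $g$ of degree $M-1$ at a point of $I_\mu$. The derivatives of $g-p$ of order less than $M$ are Lipschitz on the box $I_\mu$ and vanish at that point. Applying the mean value inequality $M$ times gives $|g-p|\leq(dc\,2^{-k})^Mf_{\lambda,\mu}$ on $I_\mu$. If $k<j_0$, let $p=0$, so that $|g-p|\leq 2^{(j_0-k)M}f_{\lambda,\mu}$ on $I_\mu$.

In both cases $\int p\,\psi_\mu=0$, and therefore
\[
\Big|\int K(x,y)\psi_\mu(x)\,dx\Big|
=\Big|\int(g-p)\,\psi_\mu\Big|
\lesssim 2^{-kM}f_{\lambda,\mu}\norm{\psi_\mu}_{L^1}.
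\]
Multiply by $|\psi_\lambda(y)|$, integrate over $y\in I_\lambda$, and use \eqref{eq:L1} for both wavelets. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:thm}

Put
\[
h=(\eta/c_f)^{\frac1{M+d}},\qquad t_j=2^jh .
\]
Consider an entry whose coarser index has scale $j$. Rule \eqref{eq:rule} discards it exactly when $f_{\lambda,\mu}\leq c_ft_j^{M+d}$. Since $f_{\lambda,\mu}\leq c_f$ always holds, we have
\begin{align}
\text{entry kept}&\ \Longrightarrow\ t_j<1\ \text{ and }\ \dist(I_\lambda,I_\mu)\leq\kappa,\label{eq:kept}\\
\text{entry discarded}&\ \Longrightarrow\ f_{\lambda,\mu}\leq c_f\min\big(1,t_j^{M+d}\big).\label{eq:discarded}
\end{align}

\begin{proof}[Proof of i)]
Rule \eqref{eq:rule} is symmetric, so up to a factor $2$ it suffices to count the kept entries with $j\leq k$. There are $N$ choices for $\mu=(k,n,e')$. Given $\mu$ and $j$, property (W1) and \eqref{eq:kept} force
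\[
\norm{m-2^{j-k}n}_\infty\leq 2^j\kappa+c .
\]
This leaves $\lesssim1+\kappa^d2^{jd}$ choices for $\lambda=(j,m,e)$. Hence
\begin{equation}\label{eq:sum}
\nnz(\bTheta_\eta)\lesssim N\sum_{0\leq j<J,\ t_j<1}\big(1+\kappa^d2^{jd}\big).
\end{equation}
The geometric sum $\sum_{t_j<1}2^{jd}$ is at most $2h^{-d}$. So the number of terms in \eqref{eq:sum} is at most $2h^{-d}$, and it is also at most $J\leq\log_2N$. As $\kappa\leq1$, this proves \eqref{eq:count}. The last assertion follows from the first bound in \eqref{eq:count}, with $C'\lesssim\kappa^{-d}$.
\end{proof}

\begin{proof}[Proof of ii)]
Since $\bPsi$ is orthogonal, $\norm{\bH-\widetilde\bH_\eta}_F=\norm{\bTheta-\bTheta_\eta}_F$. For $j\leq k$, the number of entries whose two scales are $j$ and $k$ is $\lesssim2^{(j+k)d}$. Lemma \ref{lem:decay} and \eqref{eq:discarded} give
\begin{align*}
\norm{\bTheta-\bTheta_\eta}_F^2
&\lesssim\sum_{j\geq0}\sum_{k\geq j}2^{(j+k)d}\cdot2^{-(j+k)d}\,2^{-2Mk}\min\big(1,t_j^{2(M+d)}\big)\\
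&\lesssim\sum_{j\geq0}2^{-2Mj}\min\big(1,t_j^{2(M+d)}\big)
=h^{2M}\sum_{j\geq0}\min\big(t_j^{-2M},t_j^{2d}\big)
\leq\tfrac83\,h^{2M}.
\end{align*}
For the last step, note that $t_{j+1}=2t_j$. The terms with $t_j<1$, read backwards, and the terms with $t_j\geq1$ each form a geometric series with first term at most $1$ and ratio at most $1/4$. Finally, $h^M\lesssim\eta^{M/(M+d)}$.
\end{proof}

\begin{proof}[Proof of iii)]
Let $C$ be the implied constant in ii), and take $\eta=(\epsilon/C)^{(M+d)/M}$. The error is at most $\epsilon$, and i) gives the count with $C''=C'C^{d/M}$.
\end{proof}

\section{Proof of the claims in Remark \ref{rem:kappa}}\label{app:kappa}

\paragraph{The constant $C'$ must depend on $\kappa$.}
Fix $N$, a threshold $\eta<1$ and an index $\lambda$ of scale $0$. Let $f$ be the indicator function of $[0,\kappa]$. Choose a smooth function $g$, supported in a cube of side $\kappa$, with $\langle g,\psi_\lambda\rangle\neq0$. Multiply it by a small constant so that its derivatives of orders $0$ to $M$ are bounded by $1$.

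The kernel $K(x,y)=g(x)g(y)$ defines an operator in $\mathcal A(M,f)$. The entry $\theta_{\lambda,\lambda}=\langle g,\psi_\lambda\rangle^2$ is nonzero and is kept. Thus $\nnz(\bTheta_\eta)\geq1$ for every $\kappa$, while $N\kappa^d\eta^{-d/(M+d)}\to0$ as $\kappa\to0$.

\paragraph{The constant $C''$ need not depend on $\kappa$.}
We first note that $|K|\lesssim\kappa^M$. This is clear if $\kappa\geq1/4$. Otherwise, for almost every $y$, the function $K(\cdot,y)$ vanishes outside the box $\{x\in\Omega:\norm{x-y}_\infty\leq2\kappa\}$ and also on a nonempty open subset of it. Its Taylor polynomial at a point of that subset is zero, and the estimate of Appendix \ref{app:decay} gives the claim. The support of $K$ has measure at most $(2\kappa)^d$, so Bessel's inequality yields
\[
\norm{\bTheta}_F\leq\norm{K}_{L^2}\leq A\kappa^{M+d/2}\qquad\text{with }A\lesssim1 .
\]

If $\epsilon\geq A\kappa^{M+d/2}$, take $\eta=c_f$. Then $\bTheta_\eta=0$ and the error is at most $\epsilon$.

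Otherwise take $\eta$ as in the proof of iii). Then $h$ is a constant multiple of $\epsilon^{1/M}$, so $h\lesssim\kappa^{1+d/(2M)}$. Equivalently, $h^{-a}\lesssim\kappa^dh^{-d}$ with $a=d^2/(2M+d)$. The number of terms in \eqref{eq:sum} is at most $\sum_{t_j<1}2^{ja}\lesssim h^{-a}$. Therefore
\[
\nnz(\bTheta_\eta)\lesssim N\kappa^dh^{-d}\lesssim N\kappa^d\epsilon^{-d/M}.
\]

\end{document}
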